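# How Far Can an Ensemble Be Expurgated? From the Error Floor to the Waterfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how expurgation affects the bit erasure threshold of iteratively decoded LDPC ensembles on the binary erasure channel. Fix a degree distribution pair with $\mu=\lambda'(0)\rho'(1)>1$ and with fewer degree-two variable nodes than check nodes, and discard the codes of length $n$ that have a stopping set of size smaller than $s$. For $s\le(1-\delta)\log_\mu n$ the threshold is the usual one. For $\log n\ll s\ll n$ it is given by a new explicit fixed point equation, which does not involve $s$. There are low-rate pairs whose threshold rises in this way from nearly $0$ to nearly $1$, while the right-regular capacity-achieving sequences of rate below $1/2$ cease to achieve capacity. If the variable degrees other than two are large enough, decoding succeeds above the usual threshold already for $s=(1+\delta)\log_\mu n$.

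## I. Introduction

This paper deals with expurgated low-density parity-check (LDPC) ensembles, used over the binary erasure channel and decoded iteratively. Our notation follows [1], [2]. The decoder fails on stopping sets [3]. The standard remedy for the small ones is to keep only those elements of $\mathrm{LDPC}(n,\lambda,\rho)$ that have no stopping set of size smaller than $s$ [4].

In [1], Amraoui, Montanari and Urbanke made $s$ a design parameter. They approximate the erasure probability by a waterfall term, which does not depend on $s$, plus a floor term, which does. Raising $s$ then buys rate, by making room for more degree-two nodes. They also note that $s$ can be read as the strength of an outer code. We ask whether the two readings remain equivalent as $s$ grows: *does expurgation leave the waterfall where it was?*

The answer depends on $\mu=\lambda_2\rho'(1)$. If $\mu<1$, a positive fraction of the graphs have no stopping set of sublinear size [5], and the threshold cannot move. Good ensembles often have $\mu>1$, however, since stability only requires $\epsilon^*\le1/\mu$. In [6], corrections of order $1/n$ to the usual density evolution were computed for expurgated ensembles. In [7], the degree-two nodes of optimized ensembles were made loop-free when codes were built. Ensembles with a *prescribed* structure on these nodes have their own density evolution [2]. As far as we know, the structure that expurgation itself produces, and the resulting threshold, have not been determined.

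Our first contribution is the exact threshold $\epsilon^{\rm ex}$ under aggressive expurgation, together with the fraction of graphs that survive. The degree-two nodes arrange themselves as a forest of critical trees plus a giant tree. This is the mechanism of Stockmayer's model of gelation [9], analyzed for uniform forests by Łuczak and Pittel [10]. Our second contribution is to locate the onset: the threshold does not change below $s=\log_\mu n$, and it can change just above.

Section II states the results. Section III derives $\epsilon^{\rm ex}$. The most delicate argument, which concerns graphs of logarithmic girth, is postponed to Section IV. As motivation, we first show how $\epsilon^{\rm ex}$ is computed and how far it can be from $\epsilon^*$.

### A. Computing the Threshold

We assume that

$$1/\rho'(1)<\lambda_2<2\textstyle\int_0^1\rho. \tag{1}$$

The second inequality says that there are fewer degree-two nodes than checks. If it is strictly reversed, every graph has a stopping set of size $O(\log n)$ [8]. For $\theta\ge0$ let

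$$S=\sum_d\frac{\rho_d}{1+\theta d},\qquad \tilde\rho(x)=\frac1S\sum_d\frac{\rho_d\,x^{d-1}}{1+\theta d},\qquad p=\frac1{\tilde\rho'(1)},\qquad g=\frac{\theta}{p+\theta},$$

and determine $\theta$ from

$$1-\lambda_2=(1-p)(1-\theta S). \tag{2}$$

As $\theta$ grows, $\tilde\rho$ shifts towards small degrees, so $p$ does not decrease, while $\theta S$ increases strictly. The right side of (2) thus falls from $1-1/\rho'(1)$ to $1-2\int\rho$, and there is a unique solution.

Let $\hat\lambda(y)=(\lambda(y)-\lambda_2y)/(1-\lambda_2)$. For $\xi\in[0,1]$ put

$$u=1-\tilde\rho(1-\xi),\qquad q=p\,\tilde\rho'(1-\xi),\qquad y=(1-g)\,u+g\,\frac{1-q}{1-\epsilon q}, \tag{3}$$

and $F(\xi,\epsilon)=\epsilon\,[\,pu+(1-p)\hat\lambda(y)\,]$. For $\xi>0$ this is strictly increasing in $\epsilon$. The new threshold is

$$\epsilon^{\rm ex}=\sup\{\epsilon<1:\ F(\xi,\epsilon)<\xi\ \text{ for all }\xi\in(0,1]\}. \tag{4}$$

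At $\mu=1$ we have $\theta=0$, and $F$ reduces to the usual $\epsilon\lambda(1-\rho(1-\xi))$. Under (1), the slope of $F$ at the origin is $\epsilon$ rather than $\epsilon\mu$, so there is no stability condition.

**Example 1** [Gain]. Take $\rho(x)=\frac12x^2+\frac12x^{D-1}$ with $D\ge5$, and $\lambda(x)=\lambda_2x+(1-\lambda_2)x^{k-1}$ with $\frac13<\lambda_2<\frac13+\frac1D$. Then (1) holds and $\epsilon^*\le1/\mu<6/(D+1)$.

Fix any $\epsilon<1$. For $\xi>\epsilon$ we have $F<\xi$ trivially. For $0<\xi\le\epsilon$ we have

$$pu\le\xi,\qquad y\le D\xi/(1-\epsilon),\qquad y\le1-(1-\epsilon)^D.$$

Hence $y^{k-1}\le(1-\epsilon)\xi$, and so $F<\xi$, once $k$ is large in terms of $D$ and $\epsilon$ alone. Finally, the design rate is positive if $\lambda_2$ is close enough to $\frac13+\frac1D$. For every $\delta>0$ there is therefore a pair of positive design rate with $\epsilon^*<\delta$ and $\epsilon^{\rm ex}>1-\delta$.

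**Example 2** [Loss]. Consider the right-regular sequence of [11]. Fix $\epsilon_0\in(\frac12,1)$ and let $\rho(x)=x^{d-1}$. Let $\epsilon_0\lambda(y)$ be the initial part, of total mass $\epsilon_0$, of the power series of $1-(1-y)^{1/(d-1)}$. Then $\epsilon^*=\epsilon_0=1/\mu$, and (1) holds for large $d$. As $d\to\infty$, the function $(d-1)\epsilon_0\lambda(y)$ tends to $-\ln(1-y)$ from below, so the design rate tends to the capacity $1-\epsilon_0$.

Here $p=1/(d-1)$ and $g\to\mu-1$. At fixed $u\in(0,1)$, the quantity $(d-1)(F-\xi)$ tends to

$$\epsilon u-\epsilon\mu\,[\ln(1-y)+y]+\ln(1-u),\qquad\text{where}\quad \frac{1-y}{1-u}=1-g+\frac{g(1-\epsilon)}{1-\epsilon+\epsilon u}.$$

For $\epsilon=\epsilon_0$ and $u\to1$ this approaches $\epsilon_0-1-\ln\epsilon_0>0$. By continuity, $\limsup_d\epsilon^{\rm ex}<\epsilon_0$. For instance, at $\mu=2$, $u=0.9$, $\epsilon=0.48$ the expression is about $0.013$. At rates just below $1/2$, the threshold thus drops from above $0.5$ to at most $0.48$. The recent capacity-achieving sequences without degree-two nodes (see [12]) have $\mu=0$ and are not affected.

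The pair optimized in [1] for $s=18$ has $\mu\approx1.105$ and satisfies (1). Since $\log_\mu5000\approx85$, our results give no reason to doubt the curves reported there. They concern what happens when the same method is pushed further.

## II. Thresholds of Expurgated Ensembles

### A. Conventions

The polynomials $\lambda$ and $\rho$ are fixed, there are no nodes of degree one, and $D$ is the largest check degree. The graph is a uniform matching of $N$ sockets on each side, with multiple edges allowed. It has $m_d=N\rho_d/d$ checks of degree $d$, $m$ checks in all, and $n_2=N\lambda_2/2$ variable nodes of degree two. We ignore rounding.

A stopping set is a nonempty set of variable nodes to which no check is joined by exactly one edge. Let $\mathcal E_s$ be the event that there is none of size smaller than $s$. The *expurgated ensemble* is the ensemble conditioned on $\mathcal E_s$.

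An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$. The decoder always runs until it stops. Decoding *succeeds* at $\epsilon\in(0,1)$ if, for every $\gamma>0$, w.o.p. fewer than $\gamma n$ bits remain erased. It *fails* if, for some $\gamma>0$, w.o.p. at least $\gamma n$ bits remain erased. The *threshold* separates these two behaviors. It thus refers to large erasure events, like the waterfall term of [1]. We make no claim about the block erasure probability below it.

### B. Mild Expurgation

**Theorem 1** [Mild Expurgation]. Let $\mu>1$, $\delta\in(0,1)$ and $s\le(1-\delta)\log_\mu n$. Then $\mathrm P(\mathcal E_s)=e^{-o(n)}$, and the expurgated ensemble has threshold $\epsilon^*$.

*Proof.* Let $A_k$ be the expected number of stopping sets of size $k$. Fix $\nu>\mu$ with $\nu^s\le n^{1-\delta/2}$. Sorting the sets by their number $\ell=O(\ln n)$ of edges gives

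$$\sum_{k<s}\frac{A_k}{\nu^{k}}\le\sum_\ell\frac{\nu^{-\ell/2}}{\binom N\ell}\,\mathrm{coef}\Big\{\prod_v(1+\nu^{d_v/2-1}z^{d_v}),z^\ell\Big\}\,\mathrm{coef}\Big\{\prod_c\big((1+z)^{d_c}-d_cz\big),z^\ell\Big\}.$$

The products run over variable and check nodes. They are at most $\exp(Naz^2(1+O(z))/2)$, with $a=\lambda_2$ and $a=\rho'(1)$ respectively. Evaluating them at $z^2=\ell/(Na)$ bounds the $\ell$-th term by $3\sqrt\ell\,((1+o(1))\mu/\nu)^{\ell/2}$. The sum is therefore bounded, and $\Sigma=\sum_{k<s}A_k=O(n^{1-\delta/2})$.

We use the local lemma for random bijections [13]. Suppose that each event $B_i$ says that the matching contains a given partial matching, and write $i\sim j$ if two of these are incompatible. If $z_i\in[0,1)$ and $\mathrm P(B_i)\le z_i\prod_{j\sim i}(1-z_j)$ for all $i$, then no $B_i$ occurs with probability at least $\prod_i(1-z_i)$.

Take one event for each way of attaching fewer than $s$ variable nodes so that they form a stopping set. By symmetry, the events involving a given socket have total probability $O(s\Sigma/n)$. Incompatible events share a socket, so $\sum_{j\sim i}\mathrm P(B_j)=O(s^2\Sigma/n)=o(1)$. We may thus take $z_i=2\mathrm P(B_i)$, which gives $\mathrm P(\mathcal E_s)\ge e^{-3\Sigma}$.

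The unexpurgated ensemble has threshold $\epsilon^*$ in the above sense; see the remark after Lemma 1. Conditioning on an event of probability $e^{-o(n)}$ preserves all statements that hold w.o.p. ∎

### C. Aggressive Expurgation

**Theorem 2** [Aggressive Expurgation]. Assume (1), and let $s/\ln n\to\infty$ and $s/n\to0$. Then the expurgated ensemble has the threshold $\epsilon^{\rm ex}$ of (4). Further, $\mathrm P(\mathcal E_s)=e^{-NI+o(N)}$, where

$$I=-\frac{\lambda_2}2\ln(1-g^2)-\ln(1-\theta S)-\sum_d\frac{\rho_d}d\ln(1+\theta d). \tag{5}$$

Both statements remain true if $\mathcal E_s$ is replaced by the event that the degree-two nodes form no cycle.

Discussion: At fixed $\rho$, differentiation gives $dI/d\lambda_2=-\frac12\ln(1-g^2)$. Since $I=0$ at $\mu=1$, we have $I>0$ under (1). The last sentence of the theorem covers the loop-free rule of [7], when the graph is drawn uniformly subject to that rule. The proof occupies Section III.

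### D. Onset of the Change

**Theorem 3** [Onset]. Fix $\rho$, $c>0$ and $0<\epsilon<e^{-1/c}$. There is a $k_0=k_0(\rho,c,\epsilon)$ with the following property. If (1) holds and all variable degrees other than two are at least $k_0$, then decoding succeeds at $\epsilon$ in the ensemble expurgated with $s=\lceil c\ln n\rceil$.

Discussion: If $c>1/\ln\mu$, we can choose $\epsilon>1/\mu\ge\epsilon^*$. The constant in Theorem 1 therefore cannot be improved in general. We do not determine the exact threshold for $s=c\ln n$ with $c\ge1/\ln\mu$. The proof is given in Section IV.

## III. Analytic Determination of $\epsilon^{\rm ex}$

We first express the outcome of decoding in terms of the graph formed by the degree-two nodes. We then find the structure of that graph after expurgation.

### A. Reduction to Clusters

Let $H$ be the multigraph on the checks that has one edge for each degree-two node. Call the other variable nodes *heavy*, and call the $N'=N-2n_2$ check sockets not used by $H$ *open*. In the unexpurgated ensemble, $H$ is a uniform set of $n_2$ disjoint pairs of sockets. Given $H$, the heavy nodes are matched uniformly to the open sockets.

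A tree with an edge has at least two leaves. This gives the following fact.

(∗) *If the degree-two nodes of a stopping set form a forest, then the set contains heavy nodes. Every tree of this forest, single checks included, that receives an edge from them receives at least two.*

Let $H_\epsilon$ consist of the erased edges of $H$. Its components, isolated checks included, are the *clusters*. Let $\omega(\Gamma)$ be the number of open sockets of a cluster $\Gamma$. The decoder recovers the value at an open socket through $\Gamma$ exactly when $\Gamma$ is a tree and all its other open sockets are known. A tree cluster thus acts as a single check, as in the graph reduction of [16]. Define

$$Y(x)=1-\frac1{N'}\sum_{\Gamma\text{ a tree}}\omega(\Gamma)(1-x)^{\omega(\Gamma)-1}.$$

**Lemma 1** [Heavy Nodes]. Fix $H$ and $H_\epsilon$, and match the heavy nodes uniformly. Let $M$ be the number of edges at heavy nodes that remain erased, and let $\delta,\delta'>0$. The following hold uniformly in $H$ and $H_\epsilon$.

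(a) If $\epsilon\hat\lambda(Y(x))\le x-\delta'$ on $[\delta,1]$, then $M\le2\delta N'$ w.o.p.

(b) If $\epsilon\hat\lambda(Y(x_0))\ge x_0+\delta$ for some $x_0\ge\delta$, then $M\ge\delta^2N'/2$ w.o.p.

*Proof.* We adapt the random clocks of [17]. Give the open sockets and the sockets of heavy nodes independent uniform labels in $[0,1]$, and reveal the matching gradually. An unmatched variable socket is *ready* if its node was received or has a matched socket. An unmatched open socket is ready if it is the last unmatched one in a tree cluster.

While there is a ready socket, pick one without looking at the labels, and match it to the unmatched socket of largest label on the other side. The partner is uniform, so this process is the decoder. Let $M$ be the current number of unmatched sockets on each side. Let $x$ and $y$ be the labels of the latest partners on the check and variable sides, both initially $1$.

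Given the past, the unmatched labels are independent and uniform on $[0,x)$ and $[0,y)$ respectively. Each step thus multiplies $xy$ by the maximum of $M$ fresh uniform variables. The successive values of $xy$ are therefore distributed as the decreasing order statistics of $N'$ uniform variables. For any $\eta>0$, w.o.p. $|xy-M/N'|\le\eta$ at all times.

Let $G_1(x)$ count the open sockets with label below $x$, omitting any that is the only such socket of a tree cluster. Let $G_2(y)$ count the sockets of erased heavy nodes all of whose labels are below $y$. All the sockets counted are unmatched. Hence $M\ge G_1(x)$ and $M\ge G_2(y)$, with equality when no socket is ready.

For fixed arguments, these counts have means $N'xY(x)$ and $N'y\epsilon\hat\lambda(y)$. Changing one label or one channel output changes them by $O(1)$. They are monotone, and their means are $O(N)$-Lipschitz. By the bounded differences inequality on a finite grid, w.o.p. they are everywhere within $\eta N'$ of their means. At all times, then,

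$$x\,(y-Y(x))\ge-2\eta,\qquad y\,(x-\epsilon\hat\lambda(y))\ge-2\eta, \tag{6}$$

and at the end both left sides are at most $2\eta$.

For (a), suppose that the process ends with $xy\ge\delta$. Then $x\ge\delta$ and $x\le\epsilon\hat\lambda(Y(x))+O(\eta/\delta)$, which is impossible for small $\eta$.

For (b), let $y_0=Y(x_0)-\delta/(2\hat\lambda'(1))$. Then $y_0\ge\delta$ and $\epsilon\hat\lambda(y_0)\ge x_0+\delta/2$. Only one coordinate moves at each step, and $Y$ and $\hat\lambda$ are nondecreasing. For small $\eta$, a first exit from $\{x\ge x_0,\ y\ge y_0\}$ would therefore violate (6). Hence $xy\ge\delta^2$ at the end. ∎

The proof does not use that heavy nodes have degree at least three. Taking $H$ empty and all nodes heavy gives the threshold $\epsilon^*$ of the unexpurgated ensemble.

The *cycle rank* of a graph is the number of edges outside a spanning forest.

**Lemma 2** [Degree-Two Nodes]. Let $H'\subseteq H$ have cycle rank at most $\beta N$, where $\beta>0$. Suppose that $H_\epsilon$ is obtained by keeping each edge of $H'$ independently with probability $\kappa<1$. For fixed $j$, w.o.p. the following holds for all $z\ge0$: any $zN$ clusters, together with all clusters that have a cycle, contain at most

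$$\big((z+2\beta)D^j+\kappa^j+\beta\big)N$$

checks.

*Proof.* Root a spanning forest of $H'$. At most $\beta N$ clusters have a cycle. Deleting the edges outside the forest splits the clusters in question into at most $(z+2\beta)N$ subtrees. Each has at most $D^j$ checks at depth less than $j$. For each of their other checks, the $j$ edges above it are all erased. By bounded differences, w.o.p. there are at most $(\kappa^j+\beta)N$ such checks in the whole forest. ∎

A degree-two node that remains erased lies in a cluster with a cycle, or in one of the at most $M$ clusters adjacent to a heavy node that remains erased. So decoding succeeds if Lemma 1(a) applies for every $\delta$ and Lemma 2 applies for every $\beta$. Indeed, take $j$ large, and then $\delta$ and $\beta$ small.

### B. Random Forests

Consider the following branching process. A *slot* is open with probability $1-p$. With probability $p\tilde\rho_d$ it holds a check of degree $d$, which has $d-1$ ordered slots of its own. The process is critical and $p<1$, so it is finite almost surely. Let $\mathsf W$ be its law given that the first slot holds a check. We regard the entry socket of that check as open, and call it the root.

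Order the sockets of each check of $H$ cyclically. The *view* of depth $j$ from an open socket consists of the checks at distance less than $j$ from its own check. The sockets of each are listed in order from the entry socket and marked open or used.

For a view $\tau$ that is a tree, let $\mathsf W(\tau)$ be its probability as the view from the root under $\mathsf W$. Let $Z(\tau)$ be the number of used sockets leading out of it. Let $X_\tau$ be the number of open sockets of the graph whose view is $\tau$.

**Lemma 3** [Forests]. Assume (1). Let $H^{(b)}$ be a uniform set of $b=N\lambda_2/2+o(N)$ disjoint pairs of check sockets. It is a forest with probability $e^{-NI+o(N)}$. Conditioned on this event, for every $\tau$ and $\delta>0$, w.o.p.

$$\big|X_\tau/N'-\mathsf W(\tau)\,(1-g+gZ(\tau))\big|\le\delta. \tag{7}$$

*Proof.* Summing $\rho_d=S\tilde\rho_d(1+\theta d)$ over $d$ gives $S(1+\theta+\theta/p)=1$. Together with (2), this yields

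$$\lambda_2=S(p+2\theta),\qquad S(1-p)=(1-g)(1-\lambda_2). \tag{8}$$

*1) Independent trees.* As is usual for random forests [10], we represent the components as independent trees conditioned on their total content. A rooted tree $T$ with $k_d$ checks of degree $d$, and $k$ checks in all, has $\omega=2+\sum_d(d-2)k_d$ open sockets. Its probability is

$$\mathsf W(T)=p^{k-1}(1-p)^{\omega-1}\prod_d\tilde\rho_d^{\,k_d},$$

whichever open socket is the root. Define the law $\mathsf Q(T)=\mathsf W(T)/(U\omega(T))$, where $U$ is the normalization.

Moving the root to a marked socket shows that $\sum_T\mathsf W(T)\,dk_d/\omega$ is the total weight of the trees rooted at an arbitrary socket of a degree-$d$ check. Such a tree consists of $d$ ordered slots, so this weight is $\tilde\rho_d/(1-p)$. Therefore

$$\mathbb E_{\mathsf Q}k_d=\frac{\tilde\rho_d}{d(1-p)U},\qquad\mathbb E_{\mathsf Q}\omega=\frac1U.$$

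Substituting these in the formula for $\omega$ gives $(1-p)U=\int\tilde\rho-p/2$.

A forest with $b$ edges has $t=m-b$ trees. From $m_d=NS\tilde\rho_d/d+N\theta S\tilde\rho_d$ and (8) we get

$$t=NS(1-p)U+o(N),\qquad m_d=t\,\mathbb E_{\mathsf Q}k_d+N\theta S\tilde\rho_d+o(N). \tag{9}$$

Let $T_1,\dots,T_t$ be independent with law $\mathsf Q$. Let $\mathcal C$ be the event that together they contain exactly $m_d$ checks of each degree $d$. On $\mathcal C$, there are $\prod_dm_d!\,d^{m_d}$ ways to name the checks and their entry sockets. Each forest then arises in $t!\prod_i\omega(T_i)$ ways. Conditioned on $\mathcal C$, the trees therefore form a uniform forest, and the number of forests is

$$\frac{U^t\,\mathrm P(\mathcal C)}{t!\,p^b(1-p)^{N-2b-t}}\prod_dm_d!\Big(\frac d{\tilde\rho_d}\Big)^{m_d}. \tag{10}$$

*2) The exponent.* We claim that $\mathrm P(\mathcal C)=e^{-o(N)}$. By (9) and the law of large numbers, with probability tending to one the first $t-1$ trees leave $k_d=N\theta S\tilde\rho_d+o(N)$ checks for the last one. That tree must have $\ell=1+\sum_d(d-1)k_d$ slots, and $k_d/\ell\to p\tilde\rho_d$.

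By the cycle lemma, the branching process has this content with probability $1/\ell$ times the probability that $\ell$ independent slots have it. The latter is a multinomial probability within $o(N)$ of its mean, so it is $e^{-o(N)}$. Passing to $\mathsf Q$ costs a polynomial factor. This proves the claim.

Now divide (10) by the number $\mathcal M_b=N!/((N-2b)!\,2^bb!)$ of all sets of $b$ pairs. By Stirling's formula and (9), $1/N$ times the logarithm of the quotient tends to

$$\sum_d\frac{\rho_d}d\ln(1+\theta d)+\frac{\lambda_2}2\ln\frac{S\lambda_2}p+(1-\lambda_2)\ln\frac{1-\lambda_2}{1-p}.$$

By (2) and (8), we have $S\lambda_2/p=(1-\theta S)^2(1-g^2)$, and the expression equals $-I$.

*3) Large trees.* This step is a quantitative form of Aldous' fringe argument [18]. Write $|T|$ for the number of slots of $T$, and let

$$\Delta(T)=X_\tau(T)-\mathsf W(\tau)Z(\tau)\,\omega(T).$$

We show that for each $\delta>0$ there are $C,c'>0$ with

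$$\mathsf Q\big(|T|=\ell,\ |\Delta(T)|>\delta\ell\big)\le Ce^{-c'\ell}. \tag{11}$$

Let $j$ be the depth of $\tau$. For a subtree $T'$ hanging from a slot, let $\phi(T')$ count the open slots at depth $j$ whose view is $\tau$ when the top socket is declared used. Each occurrence identifies the top socket with one of the $Z(\tau)$ outgoing sockets of $\tau$.

For each such choice, the pattern has probability $(1-p)\mathsf W(\tau)$ in the branching process. Indeed, compared with $\mathsf W(\tau)$, the first check gains a factor $p$, the open socket gains a factor $1-p$, and the chosen outgoing socket loses its factor $p$. So

$$\psi(T')=\phi(T')-\mathsf W(\tau)Z(\tau)\,\mathbf 1\{T'\text{ is an open slot}\}$$

is bounded and has mean zero. Moreover, $\Delta(T)=\sum\psi(T')+O(1)$, where the sum runs over all slots of $T$.

Generate the tree in depth-first order from a sequence of independent slots. Both $\psi(T')\mathbf 1\{|T'|\le K\}$ and $\mathbf 1\{|T'|>K\}$ depend on only $K$ consecutive entries of the sequence, and their means tend to zero as $K\to\infty$. Fix $K$ large and apply bounded differences to their sums over the first $\ell$ positions. This gives (11) for the branching process, and $\mathsf Q$ is bounded by a constant times its law.

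*4) All trees.* We split $\sum_i\Delta(T_i)$ into three parts, using a large constant $K$.

- The trees with $|T_i|\le K$ give a sum of bounded independent terms, which is w.o.p. within $\delta N$ of its mean. This mean is within $\delta N$ of $t\,\mathbb E_{\mathsf Q}\Delta$, since $\mathbb E_{\mathsf Q}|T|<\infty$.
- The larger trees with $|\Delta(T_i)|\le\delta|T_i|$ contribute at most $\delta N$ on $\mathcal C$.
- By (11) and an exponential moment, the total size of the remaining trees exceeds $\delta N$ with probability at most $\exp(-c'\delta N/2+O(te^{-c'K/2}))$.

These estimates survive conditioning on $\mathcal C$, since $\mathrm P(\mathcal C)=e^{-o(N)}$.

Exchanging the root with a marked open socket gives $\mathbb E_{\mathsf Q}X_\tau=\mathsf W(\tau)/U$. By (8) and (9), $t/U=(1-g)N'+o(N)$. Hence, w.o.p.,

$$X_\tau=N'\,\mathsf W(\tau)\big[Z(\tau)+(1-g)(1-Z(\tau))\big]+O(\delta N).$$

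As $\delta$ is arbitrary, this is (7). ∎

### C. Relation Between Forests and Expurgation

Deleting $a$ random edges of $H^{(b+a)}$ gives $H^{(b)}$. For any family $\mathcal A$ of graphs with $b$ edges, therefore,

$$\mathrm P\big(H^{(b+a)}\text{ contains a member of }\mathcal A\big)\le\binom{b+a}a\mathrm P\big(H^{(b)}\in\mathcal A\big). \tag{12}$$

Let $\mathcal G_s$ be the event that $H$ has no cycle shorter than $s$, where loops and double edges count as cycles. A cycle is a stopping set, so $\mathcal E_s\subseteq\mathcal G_s$. Let $s$ be as in Theorem 2.

*Upper bound.* Put $\eta=5\ln m/s=o(1)$. Grow a ball in $H$ until the next layer has at most $\eta$ times as many vertices as the ball. Its radius is at most $\ln m/\ln(1+\eta)\le2s/5$, so on $\mathcal G_s$ the ball induces a tree. Cut it out and repeat. This turns $H$ into a forest by deleting at most $a=\lceil D\eta m\rceil=o(N)$ edges, and we may delete exactly $a$. Each $X_\tau$ changes by $o(N)$. By (12) and Lemma 3,

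$$\mathrm P(\mathcal G_s)\le e^{-NI+o(N)},\qquad\mathrm P\big(\mathcal G_s\text{ holds and (7) fails}\big)\le e^{-NI-\Omega(N)}. \tag{13}$$

*Lower bound.* Fix a small $\eta>0$ and let $a=\lceil\eta N\rceil$. Any forest on the checks can be cut into trees of at most $K=K(\eta)$ checks by deleting $a$ edges: repeatedly detach a minimal rooted subtree with at least $1/\eta$ checks. Apply (12), and Lemma 3 with $\lambda_2+2\eta$ in place of $\lambda_2$. Then $H$ is a forest of such trees with probability at least

$$\binom{n_2+a}a^{-1}e^{-NI(\lambda_2+2\eta)+o(N)}.$$

Fix such an $H$, and consider $j<s$ heavy nodes with $\ell\ge3j$ edges. By (∗), they can be the heavy part of a stopping set only if their edges land in at most $\ell/2$ trees. This has probability at most

$$\binom m{\lfloor\ell/2\rfloor}\Big(\frac{KD\ell}{N'}\Big)^{\ell}\le\Big(\frac{Cj}n\Big)^{3j/2}.$$

Summing over all such sets gives $\sum_{1\le j<s}(C'j/n)^{j/2}=o(1)$. So $\mathcal E_s$ has conditional probability $1-o(1)$. Letting $\eta\to0$ and using the continuity of $I$, we obtain $\mathrm P(\mathcal E_s)\ge e^{-NI-o(N)}$.

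This proves the formula for $\mathrm P(\mathcal E_s)$. Both $\mathcal E_s$ and the loop-free event thus have probability $e^{-o(N)}$ given $\mathcal G_s$. It is therefore enough to find the threshold conditioned on $\mathcal G_s$. Under this conditioning the heavy nodes are still matched uniformly, $H$ has cycle rank $o(N)$, and by (13) the estimate (7) holds w.o.p.

### D. Density Evolution

Fix $x\in(0,1]$. Each term in the sum defining $Y(x)$ is at most $1/x$. Given $H$, the value $Y(x)$ is therefore concentrated by bounded differences. For the same reason, the clusters with at least $j$ checks contribute $O(1/(jx))$ to it. The mean contribution of the other clusters is determined by the views of depth $j$.

By (7), we can thus compute the limit of $Y(x)$ on a random tree. With probability $1-g$, this tree has law $\mathsf W$. With probability $g$, its views have law $Z\cdot\mathsf W$, which describes Kesten's size-biased tree [19]. That tree has an infinite path starting at the root. A check on the path has degree $d$ with probability $p(d-1)\tilde\rho_d$, and it carries $d-2$ ordinary slots. Since $\epsilon<1$, the cluster of the root is finite in both cases.

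Mark each open socket other than the root with probability $x$. The limit of $Y(x)$ is the probability that the cluster of the root contains a mark. Let $\xi$ be the probability that an ordinary slot is marked, or leads to a mark along erased edges. Under $\mathsf W$, the root sees a mark with probability $u=1-\tilde\rho(1-\xi)$, and

$$\xi=(1-p)x+p\epsilon u. \tag{14}$$

On the infinite path, the ordinary slots of a check lead to no mark with probability $q$. The probability $w$ of seeing a mark therefore satisfies $1-w=q(1-\epsilon w)$, that is, $w=(1-q)/(1-\epsilon q)$.

So $Y(x)$ is w.o.p. arbitrarily close to the value $y$ in (3). By monotonicity and continuity, this holds uniformly on $[\delta,1]$.

Since $p\,du/d\xi\le1$, equation (14) makes $x$ a strictly increasing function of $\xi\in[0,1]$, running from $0$ to a value at least $1$. Also,

$$F(\xi,\epsilon)-\xi=(1-p)\big(\epsilon\hat\lambda(y)-x\big).$$

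If $\epsilon<\epsilon^{\rm ex}$, then Lemma 1(a) applies for every $\delta$. Lemma 2 applies for every $\beta$, with $H'=H$ and $\kappa=\epsilon$. So decoding succeeds. If $\epsilon>\epsilon^{\rm ex}$, strict monotonicity in $\epsilon$ gives a $\xi>0$ with $F(\xi,\epsilon)>\xi$, and decoding fails by Lemma 1(b). This completes the proof of Theorem 2. ∎

## IV. Graphs of Logarithmic Girth

The Moore bound allows neighborhoods in a graph of girth $c\ln n$ to grow at rate up to $e^{2/c}$. The known enumerations and random constructions of regular graphs work at rates below $e^{1/c}$ [14], [15]. The next lemma says that graphs which exceed the latter rate, in the sense of percolation, are superexponentially rare.

For an edge set $A$, let $\chi_\epsilon(A)$ be the expected cycle rank when each edge is kept independently with probability $\epsilon$. Deleting an edge lowers it by at most one.

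**Lemma 4** [Girth and Percolation]. Assume (1). Fix $c,C>0$, $\beta\in(0,1)$ and $0<\epsilon<e^{-1/c}$. For large $n$,

$$\mathrm P\big(H\text{ has no cycle shorter than }c\ln n,\ \ \chi_\epsilon(H)\ge5\beta N\big)\le e^{-CN}.$$

*Proof.* Write $\chi=\chi_\epsilon$, and let $H$ be a graph in this event. We show that many edges of $H$ can be predicted from the others.

*1) Counting.* Suppose that a fixed rule assigns a list of sockets to each pair consisting of a subgraph and a socket. Suppose that $H$ has $a$ oriented edges, and a subgraph avoiding them, such that the head of each lies in the list of its tail and these lists have length at most $\eta N$.

Such an $H$ is specified by its other edges, the subgraph, the tails and the heads. Since $\mathcal M_{n_2}/\mathcal M_{n_2-a}\ge(N'^2/N)^a$, all such graphs have total probability at most

$$4^N\big(\eta/(1-\lambda_2)^2\big)^a. \tag{15}$$

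*2) Removing dense parts.* Fix $\epsilon_1\in(\epsilon,e^{-1/c})$. Choose $K$ so that $J=\lceil\beta\epsilon^{-K}\rceil\ge\max(4,2\epsilon_1^{-K})$, and let $\delta=1/(12KJ)$. Call a connected subgraph *dense* if it has at most $\eta N$ edges and its cycle rank exceeds $\delta$ times its number of edges. Take a maximal family of vertex-disjoint dense subgraphs.

If they cover at least $\beta N/D$ vertices, then at least $\delta\beta N/D$ of their edges lie outside their spanning trees. Each such edge has its head among the at most $D\eta N$ sockets of the tree containing its tail. By (15), we can fix $\eta\in(0,1)$ so small that this case has probability at most $e^{-(C+1)N}$.

Otherwise, delete all edges that meet the family. The remaining graph $H_1$ has no dense subgraph, and $\chi(H_1)\ge4\beta N$.

*3) Cores.* Call a nonempty edge set $A\subseteq H_1$ a *core* if $\varrho=\chi(A)/|A|\ge\beta$ and

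$$\chi(A')\le|A'|\big(\varrho-\beta(|A|-|A'|)/N\big)\qquad\text{for all }A'\subseteq A. \tag{16}$$

Any nonempty $A_0\subseteq H_1$ with $\chi(A_0)\ge2\beta|A_0|$ contains a core with $\varrho\ge\chi(A_0)/|A_0|-\beta$. To find one, maximize $\chi(A)/|A|-\beta|A|/N$ over its nonempty subsets. Maximizing a penalized density is a standard way to extract an expander [20]. A core has the following three properties.

*(i) Each directed edge of $A$ is continued in $A$ by at least $J$ paths of length $K$.*

By (16), $\chi(A)-\chi(A\setminus\{f\})\ge\beta$ for each $f\in A$. The left side is the probability that $f$ lies on a cycle of kept edges. Such a cycle continues $f$ in either direction by a path of length $K$, and each such path is kept with probability $\epsilon^K$.

*(ii) Each ball in $A$ of radius $R=K+1+\ln N/\ln(1/\epsilon_1)$ has more than $\eta N$ edges.*

We grow a connected subgraph in rounds. Start from an edge at the center, whose other end is the only active leaf. In each round, treat the active leaves in turn, skipping any that has ceased to be a leaf. For a leaf, take $J$ continuations as in (i). By the girth assumption they form a tree.

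If this tree meets the current subgraph only at the leaf, add it, and make its $J$ ends active in the next round. Otherwise, add one continuation up to its first return to the subgraph. Such a failure raises the cycle rank by one and wastes at most two active leaves.

Let $a_i$ be the number of active leaves in round $i$. Inductively these numbers at least double, so after round $i$ the subgraph has at most $3KJa_i$ edges. If it has at most $\eta N$ edges, its cycle rank is at most $a_i/4$, because it is not dense. At least half of the leaves then succeed, and $a_{i+1}\ge Ja_i/2\ge\max(2,\epsilon_1^{-K})\,a_i$. Since $a_i\le N$, the claim follows.

*(iii) Every partition of the vertices of $A$ into $W$ and $W^c$ is crossed by at least $h\min(|W|,|W^c|)$ edges, where $h=\beta\eta/5$.*

Let $A_1$ and $A_2$ be the sets of edges inside the two parts, with $|A_1|\le|A_2|$, and let $\partial$ be the number of crossing edges. We have $\chi(A)\le\chi(A_1)+\chi(A_2)+\partial$. By (16), and since $|A|>\eta N$ by (ii),

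$$\partial\ge\beta|A_1|(|A|-|A_1|)/N\ge\beta\eta|A_1|/2.$$

The part containing $A_1$ thus has at most $2|A_1|+\partial\le\partial/h$ vertices.

*4) Predictable edges.* Take a core $A\subseteq H_1$ with $\varrho\ge3\beta$, and an integer $L\ge\max(2/h,1/\beta)$. Let $B$ be a maximal set of edges of $A$ at mutual distance greater than $2L$ in $A$. Then $|B|=\Omega(N)$.

By (i), each end of each $f\in B$ starts a path of length $L$ in $A\setminus B$. Paths belonging to different $f$ are disjoint. In particular, $|B|\le\beta|A|$.

If $f\in B$ crosses a partition, the path from its end in the smaller part $W$ either stays in $W$ or crosses as well. So if $\partial'$ edges of $A\setminus B$ cross, then (iii) gives $h|W|\le2\partial'+|W|/L$. Hence $A\setminus B$ satisfies (iii) on the same vertex set, with $h/4$ in place of $h$.

Put $\ell=\lfloor(c\ln n-R)/3\rfloor$, which tends to infinity because $\epsilon_1<e^{-1/c}$. By expansion, the $\ell$-neighborhood in $A\setminus B$ of any $\eta N/D$ vertices misses only $o(N)$ vertices of $A$.

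Since $\chi(A\setminus B)\ge2\beta|A|$, the set $A\setminus B$ contains a second core. By (ii), we can apply the last observation both to that core and to each of its balls of radius $R$. We find that, in $A\setminus B$, all but $o(N)$ vertices are within distance $R+2\ell<c\ln n-1$ of all but $o(N)$ vertices.

On the other hand, the girth assumption forces the two ends of each $f\in B$ to be at distance at least $c\ln n-1$ in $A\setminus B$. Let the list of a tail consist of the sockets of those vertices of $A\setminus B$ that are at least this far from it. After we discard $o(N)$ edges of $B$, all lists have length $o(N)$. By (15), this case has probability at most $4^N\,o(1)^{\Omega(N)}$. ∎

*Proof of Theorem 3.* We first show that, for large $k_0$, $\mathrm P(\mathcal E_s\mid H)\to1$ uniformly on $\mathcal G_s$. Consider a stopping set of size smaller than $s$. Its degree-two nodes form a forest. By (∗), it has $j\ge1$ heavy nodes, and their $\ell\ge k_0j$ edges land in $z\le\ell/2$ subtrees of $H$ with fewer than $s$ edges in total.

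There are at most $m^z2^{D(z+s)}$ such families of subtrees: specify the roots, and then the sockets used at each check. Each family has $O(\ln n)$ sockets. For given heavy nodes, the probability is thus at most

$$2^{Ds}\big(O(\ln^2n)/n\big)^{\ell/2}\le2^{Ds}n^{-k_0j/3}.$$

The sum over all choices of heavy nodes tends to zero if $k_0>3(1+cD)$. It is therefore enough to prove that decoding succeeds conditioned on $\mathcal G_s$.

Fix $\epsilon'\in(\epsilon,e^{-1/c})$. Generate $H_\epsilon$ by keeping each edge of $H'=H_{\epsilon'}$ with probability $\kappa=\epsilon/\epsilon'$. By Lemma 3, $\mathrm P(\mathcal G_s)\ge e^{-O(N)}$. By Lemma 4 at $\epsilon'$ and bounded differences, for every $\beta>0$ the cycle rank of $H'$ is w.o.p. at most $\beta N$, given $\mathcal G_s$. So Lemma 2 applies.

Mark each open socket with probability $x$. Then $N'Y(x)$ is the expected number of open sockets whose cluster has a cycle or contains another marked socket. On average, at most $xN$ clusters contain a mark. Lemma 2 therefore gives

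$$Y(x)\le\frac D{1-\lambda_2}\big((x+2\beta)D^j+\kappa^j+\beta\big).$$

For $x\in[\delta,\epsilon']$, take $\beta\le\delta$ and $j=\lceil\ln(1/x)/(2\ln D)\rceil$. Only finitely many values of $j$ occur. Since $1-\lambda_2>1-2\int\rho>0$, we get $Y(x)\le C_0x^{\sigma}$, where $C_0$ and $\sigma>0$ depend only on $\rho$, $\epsilon$ and $\epsilon'$.

Counting only the checks that are isolated in $H_\epsilon$ shows that w.o.p. also $Y(x)\le1-\frac12(1-\epsilon')^{2D}$ on this interval. Together, the two bounds give

$$\hat\lambda(Y(x))\le Y(x)^{k_0-1}\le x/2\qquad\text{on }[\delta,\epsilon'],$$

for a $k_0$ that depends on neither $\delta$ nor $\lambda$. For $x\ge\epsilon'$ we have $\epsilon\hat\lambda(Y(x))\le x-(\epsilon'-\epsilon)$. Thus Lemma 1(a) applies for every $\delta$, and decoding succeeds. ∎
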